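# Tightening Instead of Splitting: The Worst-Case Number of LP Rounds for ReLU Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reluplex and later verifiers for ReLU networks avoid case splits by deriving tighter variable bounds, and then deriving further bounds from these. We study the form of this technique in which every round recomputes the bounds exactly, by linear programming over the triangle relaxation. Consider the polynomial-size queries, with bounded variables and $n$ unfixed ReLUs, that the technique eventually refutes. We show that the worst-case number of rounds is $2^{n^{(1+o(1))n}}$, which exceeds every bound of the form $2^{2^{O(n)}}$. The lower bound comes from explicit queries on networks with one hidden layer. Splitting on two ReLUs refutes them, whereas refuting them by tightening requires numbers with $n^{(1-o(1))n}$ bits. The matching upper bound holds for every architecture.

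## 1 Introduction

A property of a ReLU network can be proved by refuting a conjunction of linear constraints and ReLU constraints. With $n$ ReLUs, trying every combination of active and inactive states takes $2^n$ linear programs (LPs). Katz et al. [9] showed that their solver, Reluplex, avoids much of this work by tightening bounds: once the sign of a ReLU's input is known, there is no need to split on it. In their experiments, splitting on about a tenth of the ReLUs often allowed tightening to fix all the others. They left the amount of tightening to a heuristic.

Later tools strengthened the technique. They replace each ReLU by its convex hull over the current interval, called the *triangle relaxation*, and optimize each bound over the resulting polytope [5, 10, 14]. Tighter bounds give smaller triangles, which give tighter bounds again. It is well known that iterations of this kind may converge without terminating [11]. We ask about the runs that succeed: *if tightening is going to refute a query, how many rounds can it take?*

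Call this number of rounds the *rank* of the query. The familiar slow examples for bound propagation are exponential in the bit-length of the input [3]. Repeated squaring, the usual way to slow an iteration further, would suggest a worst case of $2^{2^{\Theta(n)}}$. The true answer is larger. For queries with bounded variables, $n$ unfixed ReLUs and bit-length at most $n^C$, where $C$ is a sufficiently large constant, the largest finite rank $R(n)$ satisfies

$$n\log n-O(n\log\log n)\;\le\;\log\log R(n)\;\le\;n\log n+O(n).$$

Equivalently, $R(n)=2^{(n!)^{1+o(1)}}$.

The lower bound treats the upper bounds of the ReLUs as memory. A single LP can multiply by each stored number only once. Nevertheless, if the numbers are stored in a suitable polynomial code, almost every ReLU contributes an exponentiation to the power $n^{1-o(1)}$. The upper bound shows that this cannot be improved, because the $2n$ bounds act nonlinearly only through the $n$ slopes of the triangles.

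In summary, we (i) show how to make tightening solve a system of nonlinear equations with one ReLU per unknown; (ii) use this to construct queries of rank $2^{n^{(1-o(1))n}}$; (iii) prove a matching upper bound; and (iv) derive consequences for stopping rules and numerical precision.

Section 2 defines the tightening process. Sections 3 and 4 give the construction, and Section 5 states the theorems and their consequences. Section 6 discusses earlier work, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Background

**Queries.** A *query* is a conjunction of non-strict linear constraints with rational coefficients, finite rational bounds on every variable, and constraints $y_j=\max(0,x_j)$. A ReLU is *fixed* if its bounds imply $x_j\ge0$ or $x_j\le0$, in which case it is a linear constraint. We write $n\ge1$ for the number of ReLUs that are initially unfixed, and $L$ for the bit-length of the query. Logarithms are to base 2.

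**Bound Tightening.** Let $\Delta(l,u)$ be the convex hull of the graph of ReLU over $[l,u]$. Explicitly,

$$\Delta(l,u)=\{(x,y): l\le x\le u,\ y\ge0,\ y\ge x,\ y\le ax+b\},\tag{1}$$

where

$$al+b=\max(0,l),\qquad au+b=\max(0,u).\tag{2}$$

Let $P_0$ be the polytope obtained from the query by replacing each ReLU with its triangle over the initial bounds. For a nonempty compact $X\subseteq P_0$, let $l_j(X)$ and $u_j(X)$ be the minimum and maximum of $x_j$ on $X$, and put

$$T(X)=\{\text{points of }P_0\text{ with }(x_j,y_j)\in\Delta(l_j(X),u_j(X))\text{ for all }j\}.$$

Put $T(\emptyset)=\emptyset$. A *round* computes $P_{k+1}=T(P_k)$ by solving $2n$ LPs. Since $T$ is monotone, $P_0\supseteq P_1\supseteq\cdots$, and every solution of the query lies in every $P_k$. The *rank* is the least $k$ with $P_k=\emptyset$, or $\infty$ if there is none.

A solver need not perform complete rounds. Its current relaxation consists of the linear constraints, the current bounds and the triangles over those bounds. A *tightening step* replaces any number of bounds by tighter ones that are valid on this relaxation. By induction, the relaxation after $k$ steps contains $P_k$. The rules deriveLowerBound and deriveUpperBound of [9] are tightening steps, whichever pivots precede them.

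**Self-Supporting Sets.** A nonempty compact $X\subseteq P_0$ is *self-supporting* if $X\subseteq T(X)$.

**Lemma 1.** *A query has finite rank if and only if it has no self-supporting set.*

*Proof.* By monotonicity, a self-supporting set lies in every $P_k$. Conversely, if no $P_k$ is empty, then $X=\bigcap_kP_k$ is nonempty and compact. Its bounds are the limits of those of the $P_k$, so its triangles are the intersections of theirs. Hence $X\subseteq T(X)$. ∎

## 3 From Bounds to Registers

All ReLUs in our construction start with $x_j\in[-1,1]$ and $y_j\in[0,1]$. We describe them in the coordinates $(\lambda_j,y_j)$, where $\lambda_j=1+x_j-y_j$. For $0\le u\le1$, the triangle $\Delta(-1,u)$ becomes

$$0\le\lambda\le1,\qquad 0\le y\le u\lambda.\tag{3}$$

Its vertex $(0,0)$ has $x=-1$, and its vertex $(1,u)$ has $x=u$. Thus the upper bound $u$ acts as a coefficient of the LP.

**Guards.** A linear inequality $\varphi\le0$ *guarded by $j$* is the inequality

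$$\varphi\le\Gamma(1-\lambda_j),$$

where $\Gamma$ is twice the maximum of $|\varphi|$ on the initial box. It enforces $\varphi\le0$ when $\lambda_j=1$, and it holds automatically when $\lambda_j\le\frac12$. A guarded equation is a pair of guarded inequalities.

**Example.** Take $0<\delta\le\frac14$ and two ReLUs, which we call *counters*. If $j$ is one of them, write $j'$ for the other. Require $y_j+y_{j'}\ge\frac14$, and let each counter $j$ guard the constraints

$$\lambda_{j'}=\tfrac12,\qquad y_j\le2y_{j'}-\delta.$$

Suppose both upper bounds equal $\tau\ge\frac12$. Placing $j$ at $(1,\tau-\delta)$ and $j'$ at $(\frac12,\frac\tau2)$ is feasible, so a round lowers these bounds by at most $\delta$. They cannot settle, since the larger of the two would have to be $\delta$ below itself.

Here $\delta$ is written in the query, so it is only exponentially small in $L$. We will make the other ReLUs compute a much smaller $\delta$.

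**Registers.** We add $N$ ReLUs, called *registers*. Register $p$ is meant to hold a value $v_p$ by having the upper bound $(1+v_p)/2$. In that case (3) gives

$$2y_p-\lambda_p\le v_p\lambda_p.$$

This is only an inequality. The obvious way to obtain exact products is to store both $v_p$ and $-v_p$, but that would halve the leading constant in our bound. We instead use one checksum, which forces all $N$ inequalities to be tight together.

Let $\varepsilon=1/(32N)$. A *register system* consists of:

- a real vector $v\in(-1,1)^N$ with $\sum_pv_p=0$;
- a rational vector $e$ whose *step* $\delta=e\cdot v$ lies in $(0,\frac14]$;
- for each register $j$, a rational matrix $B_j$, a rational vector $c_j$, a rational number $d_j$, and real vectors $s^j,z^j\in\mathbb R^N$.

For every $j$, these data must satisfy:

- **(R1)** All entries of $B_j$ and $c_j$ have absolute value at most $\varepsilon$, and row $j$ of $B_j$ is zero.
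- **(R2)** $z^j_p=v_ps^j_p$ for every $p$.
- **(R3)** The pair $(s,z)=(s^j,z^j)$ solves

$$s=\mathbf 1+B_jz,\qquad \sum_pz_p=0,\qquad z_j=d_j+c_j\cdot z.\tag{4}$$

In particular, $s^j_j=1$ and $z^j_j=v_j$.

**The Query.** The query of a register system has $N$ registers and two counters. Within the constraints guarded by $j$, we use the abbreviations

$$s_p=4\lambda_p,\qquad z_p=4(2y_p-\lambda_p)\qquad\text{for registers }p\ne j.$$

If $j$ is itself a register, we also put $s_j=\lambda_j$ and $z_j=2y_j-\lambda_j$. The constraints are:

- **(Q1)** The two counters satisfy $y_j+y_{j'}\ge\frac14$.
- **(Q2)** Each register $j$ guards the equations (4).
- **(Q3)** Each counter $j$ guards

$$s=\mathbf 1,\quad \sum_pz_p=0,\quad e\cdot z\ge0,\quad \lambda_{j'}=\tfrac12,\quad y_j\le2y_{j'}-e\cdot z.$$

Only the rational data appear in the query. The values $v$ and $\delta$ do not.

**Lemma 2.** *The query of a register system with step $\delta$ has the following properties.*

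1. *Its rank is finite.*
2. *For every $k\le1/(2\delta)$ and every $j$, the polytope $P_k$ contains a point with $(x_j,y_j)=(-1,0)$ and a point with $x_j>0$. In particular, the rank exceeds $1/(2\delta)$.*
3. *Every sequence of tightening steps that ends with an empty relaxation derives a bound in $[1-\delta,1)$.*
4. *Splitting on the two counters leaves four infeasible LPs.*

The proof is in Section I of the appendix. By part 2, none of the ReLU elimination rules of [9] applies during the first $\lfloor 1/(2\delta)\rfloor$ steps either.

## 4 Efficiently Computing a Tiny Step

Each register supplies one product $v_ps_p$ to an LP. Raising a number to the power $\nu$ therefore seems to require $\nu$ copies of it. We avoid the copies by spreading many numbers across a block of registers, and multiplying polynomials through their values at fixed nodes, as in Toom's algorithm [13].

Fix integers $q\ge2$, $m>\nu\ge2$ and $N\ge(q+1)m$. We form $q$ blocks of $m$ registers each, and keep the remaining registers for the checksum.

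**Blocks.** Let $\theta=\varepsilon/2$. For $1\le p,j\le m$, define

$$\omega_p=\theta^p,\qquad g_j(Y)=Y\prod_{i<j}(Y-\omega_i).$$

A block with values $v_1,\dots,v_m$ has *contents* $\xi_1,\dots,\xi_m$ and *moments* $M_0,M_1,\dots$, given by

$$\xi_j=\sum_pg_j(\omega_p)v_p,\qquad M_k=\sum_p\omega_p^kv_p.$$

The map from values to contents is triangular and invertible:

$$v_j=\frac{\xi_j}{g_j(\omega_j)}-\sum_{p>j}\frac{g_j(\omega_p)}{g_j(\omega_j)}\,v_p.\tag{5}$$

Hence $M_0=\sum_j\pi_j\xi_j$ for certain rational constants $\pi_j$. Choose a rational $\eta>0$ so small that

$$8\nu m\eta\le1,\qquad \eta\le\varepsilon|g_j(\omega_j)|,\qquad \eta|\pi_j|\le\varepsilon\qquad(1\le j\le m),\tag{6}$$

and so small that contents in $[0,\eta]$ give values in $(-1,1)$. The triangular map, its inverse and a suitable $\eta$ can all be computed in time polynomial in $N$.

**Taking a Power.** Given a block and an index $k$ with $\nu<k\le m$, define $t_0,\dots,t_\nu$ by the linear system

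$$t_0=1,\qquad t_{i+1}=\sum_{j=0}^{\nu-1}M_{k-i+j}\,t_j\qquad(0\le i<\nu).\tag{7}$$

We will arrange that the moments $M_1,\dots,M_{k-1}$ are tiny and that $M_k$ is close to $\xi_k$. In (7), the earlier $t_j$ are multiplied by these tiny moments, while the larger moments multiply only $t_{i+1}$ and its successors. The system therefore behaves like $t_{i+1}=\xi_kt_i$. Section II of the appendix gives the precise estimate, and shows that an LP can express all of (7) with one product per register.

**The Chain.** In every block, set $\xi_1=\dots=\xi_\nu=0$. There remain $K=q(m-\nu)$ contents. List their positions as $(\beta_1,k_1),\dots,(\beta_K,k_K)$, where the index $k$ runs from $m$ down to $\nu+1$ and, for each $k$, the block $\beta$ runs from $1$ to $q$. Consecutive positions lie in different blocks.

Write $\alpha_r$ for the content at position $r$, and $t^{(r)}$ for the solution of (7) for block $\beta_r$ and index $k_r$. We require

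$$\alpha_1=\eta,\qquad \alpha_{r+1}=\eta\,t^{(r)}_\nu\qquad(1\le r<K).\tag{8}$$

The step is $\delta=\alpha_K$. It is a rational linear function of the values, and this defines $e$.

**The Checksum.** The values in the blocks sum to $\sum_r\pi_{k_r}\alpha_r$. To cancel this sum, we give one further register the value $-\pi_m\eta$. For each $k$ with $\nu<k\le m$, we give another register the value

$$-\sum_{r<K:\ k_r=k}\pi_{k_{r+1}}\alpha_{r+1}.\tag{9}$$

This uses at most $m$ registers. Any unused register has value $0$.

**Lemma 3.** *The equations (8) have a solution whose values extend to a register system with*

$$0<\delta\le2^{-\nu^{K-1}}.$$

*The rational data of the system can be computed in time polynomial in $N$.*

## 5 The Worst-Case Rank

**Theorem 1.** *For every sufficiently large $n$, one can construct in time polynomial in $n$ a query with $n$ ReLUs whose rank is finite and satisfies*

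$$\log\log(\mathrm{rank})\ge n\log n-O(n\log\log n).$$

*The query consists of linear constraints on the inputs and outputs of a single ReLU layer, and splitting on two of its ReLUs refutes it.*

*Proof.* Apply Lemmas 2 and 3 with

$$N=n-2,\qquad q=\lceil\log n\rceil,\qquad m=\lfloor N/(q+1)\rfloor,\qquad \nu=\lfloor m/q\rfloor.$$

Then $K\ge(q-1)m=n-O(n/\log n)$ and $\log\nu=\log n-O(\log\log n)$. The rank exceeds $1/(2\delta)\ge2^{\nu^{K-1}-1}$. ∎

**Theorem 2.** *If a query with $n$ unfixed ReLUs and bit-length $L$ has finite rank, then*

$$\log(1+\mathrm{rank})\le(750n)^n\,L^{O(1)}.$$

*Moreover, whenever $P_{k+1}\ne\emptyset$, some bound $l_j$ or $u_j$ differs between $P_k$ and $P_{k+1}$ by at least $2^{-(750n)^nL^{O(1)}}$.*

The proof is in Section III of the appendix. Together, the two theorems give the estimate for $R(n)$ in the introduction.

**Stopping Rules.** A common heuristic stops tightening when no bound moves by more than a threshold. For polynomial-size queries and exact rounds, Theorem 2 gives a threshold of $2^{-n^{(1+o(1))n}}$ that never abandons a run that would succeed.

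The exponent cannot be improved. In Theorem 1, the bounds $l_j,u_j$ move by at most $2n$ in total over $\lfloor1/(2\delta)\rfloor$ rounds. Some round therefore moves each of them by only $O(n\delta)\le2^{-n^{(1-o(1))n}}$.

**Precision.** A rational number in $[1-\delta,1)$ has denominator at least $1/\delta$. By Lemma 2(3), every refutation of the queries of Theorem 1 by tightening steps with rational bounds contains a number with $n^{(1-o(1))n}$ bits. A solver that soundly rounds its bounds to polynomially many bits never refutes them by such steps, however long it runs.

**Few Inputs.** Slow tightening also occurs with few inputs, as in the ACAS Xu networks of [9]. Take two inputs $\zeta_1,\zeta_2\in[-1,1]$. For each $j$, add two nodes $r_1,r_2$ computing $\max(0,\zeta_1)$ and two nodes $r_3,r_4$ computing $\max(0,\zeta_2)$. Set

$$x_j=2(r_1-r_2)+2(r_3-r_4),$$

and keep all the bounds and constraints of Theorem 1.

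When one input is $0$, the triangles over $[-1,1]$ let its nodes vary independently in $[0,\frac12]$. Every point of the original relaxation thus lifts to each of the inputs $(\pm1,0)$ and $(0,\pm1)$. By induction on $k$, the input bounds stay at $\pm1$ while $P_k$ is nonempty, and the new $P_k$ projects onto the old one. The rank is therefore unchanged.

This gives finite rank $2^{n^{\Omega(n)}}$ for a network with two inputs, two ReLU layers and $5n$ ReLUs. The network computes a constant function.

## 6 Related Work

Katz et al. [9] use bounds derived from tableau rows to eliminate ReLUs. Ehlers [5] introduced the triangle relaxation together with repeated LP-based tightening. Yang et al. [14] and Kotha et al. [10] also iterate tightening under output constraints, and the latter report improvements of several orders of magnitude from the iteration. Salman et al. [12] study how precise such relaxations can be. Our question is how long the iteration takes when it is precise enough to succeed.

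In constraint programming and global optimization, Bordeaux et al. [3] discuss exponentially slow propagation and prove that the fixed-point problem for integer bounds is NP-complete. They and Belotti et al. [2] show that one LP computes the limit of propagation for continuous linear constraints. Caprara and Locatelli [4] study the limits of iterated optimization-based tightening, and [11] surveys the area. We know of no published determination of the worst-case finite rank for the triangle relaxation.

The closest analogue we know is the work of Hansen, Ibsen-Jensen and Miltersen [6], who prove doubly exponential bounds for value iteration in concurrent reachability games. There too, a monotone iteration of LPs is slowed by a tiny quantity that it computes itself. In our setting, an LP obtains only one product from each ReLU. The block code and the checksum are what allow a power of $n^{1-o(1)}$ per ReLU despite this restriction.

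Our upper bound follows the deformation method for bounding polynomial minima [1, 7, 8]. Bounds stated in terms of total degree lose a constant factor in $\log\log R(n)$, so we carry out the argument with weighted degrees.

## 7 Conclusion and Next Steps

Exact LP tightening over the triangle relaxation needs $2^{n^{(1+o(1))n}}$ rounds in the worst case, among the polynomial-size queries that it refutes. The hard queries yield to splitting on two ReLUs, so postponing splits until tightening has stopped making progress can cost far more than enumerating every case.

The queries are artificial, and they do not predict behavior on trained networks. The lower bound also does not cover multi-neuron relaxations or tightening with trial splits. It would be interesting to determine the worst-case rank for those methods, and to decide whether the $O(n\log\log n)$ term in Theorem 1 can be reduced to $O(n)$.

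# Appendix

## I The Query Is Refuted, but Slowly

This section proves Lemma 2. Positions of ReLUs are given in the coordinates $(\lambda,y)$.

*Part 1.* Suppose that $X$ is self-supporting, and write $u_j=u_j(X)$. By (3), every point of $X$ satisfies

$$0\le\lambda_j\le1,\qquad y_j\le\max(0,u_j)\lambda_j.\tag{10}$$

If $u_j>0$, a point of $X$ that maximizes $x_j$ has $(\lambda_j,y_j)=(1,u_j)$. Call it a *top point* of $j$. All constraints guarded by $j$ are enforced there.

For registers $p$, put $\bar v_p=\max(2u_p-1,v_p)$, and let $E=\max_p(\bar v_p-v_p)\ge0$. Since $(1+\bar v_p)/2\ge\max(0,u_p)$, (10) gives $z_p\le\bar v_ps_p$ and $0\le s_p\le4$ throughout $X$.

Consider a top point of any $j$. Let $(s^*,z^*)$ be $(s^j,z^j)$ if $j$ is a register, and $(\mathbf 1,v)$ if it is a counter. Put $D=\|z-z^*\|_1$. By (Q2) and (R1), or by (Q3), we have $|s_p-s^*_p|\le\varepsilon D$. Hence

$$z_p-z^*_p\le(\bar v_p-v_p)s_p+v_p(s_p-s^*_p)\le4E+\varepsilon D.$$

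The entries of $z-z^*$ sum to zero, so $D$ is twice the sum of the positive ones. Thus $D\le2N(4E+\varepsilon D)=8NE+D/16$, which gives

$$D\le16NE.\tag{11}$$

Suppose that $E>0$, and let $j$ be a register attaining $E$. Then $2u_j-1=\bar v_j>-1$, so $j$ has a top point. There,

$$E=z_j-z^*_j=c_j\cdot(z-z^*)\le16N\varepsilon E=E/2,$$

which is impossible. Therefore $E=0$.

Now let $j$ be a counter with $u_j\ge u_{j'}$. By (Q1) and (10), $u_j>0$. At its top point, (11) gives $z=v$. Then (Q3) and (10) give

$$u_j\le2y_{j'}-\delta\le\max(0,u_{j'})-\delta\le u_j-\delta,$$

a contradiction. By Lemma 1, the rank is finite.

*Part 2.* Put $u^*_p=(1+v_p)/2\in(0,1)$. Conditions (R1)–(R3) imply $\|s^j-\mathbf 1\|_\infty\le\|s^j\|_\infty/32$, so all entries of $s^j$ lie in $[0,2]$. For $\frac12\le\tau\le1$, let $X_\tau$ consist of the following points.

- For each counter $j$: all registers and $j$ are at $(0,0)$, and $j'$ is at $(\frac12,\frac14)$.
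- For each register $j$: it is at $(1,u^*_j)$, every other register $p$ is at $(s^j_p/4,\ u^*_ps^j_p/4)$, and both counters are at $(\frac12,\frac14)$.
- For each counter $j$: it is at $(1,\tau-\delta)$, its partner is at $(\frac12,\frac\tau2)$, and every register $p$ is at $(\frac14,u^*_p/4)$.

All these points satisfy (Q1). At a point of the first kind, every $\lambda$ is at most $\frac12$, so all guarded constraints hold. At the other points, only the constraints guarded by $j$ need checking. They hold because $(s,z)=(s^j,z^j)$ at a point of the second kind and $(s,z)=(\mathbf 1,v)$ at a point of the third kind.

Two further facts follow from (3):

- **(a)** On $X_\tau$, each register $p$ lies in $\Delta(-1,u^*_p)$ and each counter lies in $\Delta(-1,\tau)$.
- **(b)** On $X_\tau$, every $x_j$ attains $-1$, each register attains $x_p=u^*_p$, and each counter attains $x_j=\tau-\delta>0$.

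Consequently $X_\tau\subseteq P_0$, and $X_{\tau-\delta}\subseteq T(X_\tau)$ whenever $\tau-\delta\ge\frac12$. By induction, $X_{1-k\delta}\subseteq P_k$ for all $k\le1/(2\delta)$.

*Part 3.* The initial relaxation contains $X_1$. By (a) and (b), a tightening step preserves this containment unless it lowers the upper bound on $x_j$ for a counter $j$. The first step that does so derives a bound valid on $X_1$. By (b), this bound lies in $[1-\delta,1)$.

*Part 4.* If both counters are inactive, (Q1) fails. If counter $j$ is active, then $\lambda_j=1$, and (Q3) gives $\lambda_{j'}=\frac12$ and $y_j\le2y_{j'}$. The first of these is impossible if $j'$ is active. The second contradicts (Q1) if $j'$ is inactive. ∎

## II The Construction Is a Register System with a Tiny Step

This section proves Lemma 3.

*Moments.* We have $g_1(Y)=Y$ and $Yg_j=g_{j+1}+\omega_jg_j$, where $g_{m+1}$, defined by the same formula, vanishes at every node. By induction on $k\ge1$,

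$$M_k=\sum_{j\le\min(k,m)}h_{k-j}(\omega_1,\dots,\omega_j)\,\xi_j,$$

where $h_d$ is the sum of all monomials of degree $d$ in its arguments. We have $h_0=1$ and $0\le h_d\le(\sum_p\omega_p)^d\le1$. For nonnegative contents, it follows that

$$0\le M_k\le\sum_{j\le\min(k,m)}\xi_j\quad(k\ge1),\qquad M_k\ge\xi_k\quad(1\le k\le m).\tag{12}$$

In particular, $M_1=\dots=M_\nu=0$ in every block.

*Existence and positivity.* Let $\alpha\in[0,\eta]^K$. Every moment in (7) has a positive index, and so lies in $[0,m\eta]$. Since $\nu m\eta\le\frac18$, the right-hand side of (7) is a contraction of $[0,1]^\nu$. Its fixed point depends continuously on $\alpha$.

The right-hand side of (8) is therefore a continuous map of $[0,\eta]^K$ into itself. By Brouwer's theorem, (8) has a solution, which we now fix. By (7) and (12), $t^{(r)}_{i+1}\ge\alpha_rt^{(r)}_i$. Thus $\alpha_{r+1}\ge\eta\alpha_r^\nu$, and $\delta>0$.

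*The size of the step.* Put $A_r=\max_{r'\ge r}\alpha_{r'}$. Fix $r<K$, and consider block $\beta_r$ with $k=k_r$ and $t=t^{(r)}$. The contents of this block with index below $k$ are zero or occur later in the chain. By (12),

$$M_j\le mA_{r+1}\ \ (1\le j<k),\qquad M_k\le mA_r,\qquad M_j\le m\eta\ \ (j>k).$$

Let $\hat t_i=\max_{i\le j\le\nu}t_j$. Splitting the sum in (7) at $j=i$ gives

$$t_{i+1}\le\nu mA_{r+1}+mA_r\hat t_i+\tfrac12\hat t_{i+1}.$$

The right-hand side is nonincreasing in $i$, so it also bounds $\hat t_{i+1}$. Hence

$$\hat t_{i+1}\le2\nu mA_{r+1}+2mA_r\hat t_i.$$

Since $\hat t_0=1$ and $2mA_r\le\frac12$, we obtain $t_\nu\le(2mA_r)^\nu+4\nu mA_{r+1}$. By (6) and (8),

$$\alpha_{r+1}\le\eta(2mA_r)^\nu+\tfrac12A_{r+1}.$$

This right-hand side is nonincreasing in $r$, so it also bounds $A_{r+1}$. Therefore

$$2mA_{r+1}\le4m\eta\,(2mA_r)^\nu\le(2mA_r)^\nu.$$

Starting from $2mA_1\le\frac12$, we conclude that $\delta=A_K\le2^{-\nu^{K-1}}\le\frac14$.

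*Reading a power from a block.* Again fix $r<K$, with $k=k_r$ and $t=t^{(r)}$. On block $\beta_r$, define

$$s_p=\sum_{j=0}^{\nu-1}t_j\omega_p^j,\qquad z_p=v_ps_p.$$

For $0\le i<\nu$, (7) gives

$$\sum_p\omega_p^{k-i}z_p=\sum_{j=0}^{\nu-1}M_{k-i+j}\,t_j=t_{i+1}.$$

Consequently $s=\mathbf 1+B^{(r)}z$ on this block, where

$$B^{(r)}_{pp'}=\sum_{i=1}^{\nu-1}\omega_p^i\,\omega_{p'}^{k-i+1}\in[0,2\theta]=[0,\varepsilon].$$

The case $i=\nu-1$ expresses the next content as a linear function of $z$:

$$\alpha_{r+1}=\eta\sum_p\omega_p^{k-\nu+1}z_p.\tag{13}$$

Finally, since $M_1=\dots=M_{\nu-1}=0$,

$$\sum_pz_p=\sum_{j=0}^{\nu-1}t_jM_j=M_0=\sum_pv_p.\tag{14}$$

We say that register $j$ *uses reading $r$* if, on block $\beta_r$, the vectors $s^j,z^j$ and the diagonal block of $B_j$ are the ones just defined. A register may use several readings, provided that they are on distinct blocks. All other entries of $B_j$ are zero, and outside the blocks being read we set $s^j_p=1$ and $z^j_p=v_p$.

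The values sum to zero by construction. By (14), any such choice of readings satisfies (R2) and the first two equations of (4). It remains to choose the readings, together with $c_j$ and $d_j$, so that (R1) and the last equation of (4) hold.

*Registers in a block.* Use (5). For $p>j$,

$$\left|\frac{g_j(\omega_p)}{g_j(\omega_j)}\right|=\theta^{p-j}\prod_{i<j}\frac{1-\theta^{p-i}}{1-\theta^{j-i}}\le\frac{\theta}{1-2\theta}\le\varepsilon.$$

If $\xi_j$ is one of the prescribed constants $0$ and $\alpha_1=\eta$, no reading is needed, and the first term of (5) is $d_j$.

If $\xi_j=\alpha_{r+1}$, use reading $r$ and substitute (13) into (5). The new coefficients have absolute value at most $\varepsilon$ by (6). The reading is on a different block, so $z^j=v$ on the register's own block, and row $j$ of $B_j$ is zero.

*The remaining registers.* The register with value (9) uses all readings $r<K$ with $k_r=k$. These are on distinct blocks. Substituting (13) into (9) gives coefficients of absolute value at most $\varepsilon$, by (6). The other registers have rational constant values and need no reading. None of these registers belongs to a block, so row $j$ of $B_j$ is zero in each case. Their values have absolute value at most $q\varepsilon<1$.

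All the rational data are given by explicit formulas of polynomial bit-length. ∎

## III Successful Tightening Cannot Be Much Slower

We first bound the minimum of a coordinate on a set whose defining polynomials have high degree in only $n$ variables. For a polynomial $f$, let $\|f\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

**Lemma 4.** *Let $S\subseteq\mathbb R^n\times\mathbb R^k$ be a nonempty set defined by $r$ conditions, each of the form $f_i(a,w)\ge0$ or $f_i(a,w)>0$. Suppose that each $f_i$ has integer coefficients, total degree at most $n$ in $a$, total degree at most $1$ in $w$, and $\|f_i\|\le H$. Suppose also that the conditions include constant lower and upper bounds on every variable. If $\gamma=\inf_Sw_1^2$ is positive, then*

$$\log(1/\gamma)\le(6n)^n\,5^k\cdot O\big((n+k)\log(2nrH)\big).$$

*Proof.* Take parameters $\kappa,\rho,\sigma>0$. Put $\kappa_i=\kappa$ if condition $i$ is strict, and $\kappa_i=0$ otherwise. Define

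$$G=w_1^2+\rho\sum_i\min(0,f_i-\kappa_i)^2,\qquad F=\sum_i\frac{a_i^{6n}}{6n}+\sum_i\frac{w_i^6}{6}.$$

The function $G$ is continuously differentiable. Because of the bounds on the variables, its penalty term tends to infinity with $(a,w)$. Let $p$ be a global minimizer of $G+F/\sigma$. We take three limits in turn:

- As $\sigma\to\infty$, $G(p)$ tends to $\min G$.
- As $\rho\to\infty$, $\min G$ tends to the minimum of $w_1^2$ on the compact set $\{f_i\ge\kappa_i\text{ for all }i\}$, which is nonempty for small $\kappa$.
- As $\kappa\to0$, this minimum tends to $\gamma$.

We can therefore choose a sequence of parameters, indexed by $t\to\infty$, with

$$\kappa=1/t,\qquad\rho\ge t^t,\qquad\sigma\ge\rho^t,\qquad G(p)\to\gamma.\tag{15}$$

Pass to a subsequence on which $I=\{i:f_i(p)<\kappa_i\}$ is constant, and put

$$Q=w_1^2+\rho\sum_{i\in I}(f_i-\kappa_i)^2\in\mathbb Z[a,w,\kappa,\rho].$$

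Then $\|Q\|\le1+r(H+1)^2$. At $p$, the functions $G$ and $Q$ have the same value and gradient. Hence $p$ satisfies

$$a_i^{6n-1}=-\sigma\,\frac{\partial Q}{\partial a_i},\qquad w_i^5=-\sigma\,\frac{\partial Q}{\partial w_i}.\tag{16}$$

Give each $a_i$ weight $1$, each $w_i$ weight $n$, and the parameters weight $0$. Every monomial of $Q$ has weight at most $4n$. Rewriting a monomial by (16), from left to right, lowers its weight by at least $2n$ and multiplies its norm by at most $2n\|Q\|$.

Call a monomial in $a,w$ *reduced* if no such rewriting applies. There are $D=(6n-1)^n5^k$ reduced monomials, each of weight less than $6n(n+k)$. Multiply one of them by $Q$, and repeatedly rewrite all unreduced monomials. After at most $3(n+k)+2$ passes, we obtain a combination of reduced monomials with coefficients in $\mathbb Z[\kappa,\rho,\sigma]$ and norm at most

$$\Lambda=(2n\|Q\|)^{3(n+k+1)}.$$

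These combinations form the rows of a $D\times D$ matrix $U$. The vector of reduced monomials evaluated at $p$ is nonzero, since it contains $1$. It is an eigenvector of $U$ with eigenvalue $Q(p)$. Thus $Q(p)$ is a root of

$$\chi=\det(Y\cdot\mathrm{Id}-U)=\sum_{i,j,h}\chi_{ijh}(Y)\,\sigma^i\rho^j\kappa^h.$$

This is a nonzero integer polynomial with $\|\chi\|\le(\Lambda+1)^D$.

Among its nonzero terms, choose the largest $i$, then the largest $j$, and then the smallest $h$. By (15), the monomial $\sigma^i\rho^j\kappa^h$ dominates all the others along our sequence. Dividing by it and passing to the limit gives $\chi_{ijh}(\gamma)=0$. A positive root of a nonzero integer polynomial $f$ is at least $1/\|f\|$. Therefore $\gamma\ge(\Lambda+1)^{-D}$. ∎

*Proof of Theorem 2.* We may assume that $P_1\ne\emptyset$. Let $W\le2^L$ be a positive integer that bounds all initial bounds in absolute value. Define $\Omega$ as the set of tuples $(a,b,l,u,\mu)$ with

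$$a\in[0,1]^n,\qquad b,l,u\in[-W,W]^n,\qquad l\le u,\qquad 0\le\mu\le2W$$

that meet two requirements:

1. Each $(a_j,b_j,l_j,u_j)$ satisfies (2).
2. Let $X$ be the polytope obtained by imposing the inequalities (1) on $P_0$ for every ReLU. For each $j$, the polytope $X$ contains a point with $x_j\ge u_j-\mu$ and a point with $x_j\le l_j+\mu$.

The set $\Omega$ is a projection of a compact set, so it is compact. At a point of $\Omega$ with $\mu=0$, the polytope $X$ would have bounds exactly $(l,u)$ and would be self-supporting. By Lemma 1, there is no such point.

If $P_{k+1}\ne\emptyset$, we obtain a point of $\Omega$ by taking $(l,u)$ to be the bounds of $P_k$, and $\mu$ to be the largest change of a bound from $P_k$ to $P_{k+1}$. So $\Omega$ is nonempty, and every such round moves some bound by at least $\mu_0=\min_\Omega\mu>0$. The total movement is at most $2nW$. Hence the rank is at most $1+2nW/\mu_0$.

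It remains to bound $\mu_0$. Whether a linear system $A\mathbf x\le\mathbf c$ is feasible is determined by the signs of the minors of $(A\,|\,\mathbf c)$. Indeed, by Farkas' lemma, it is infeasible exactly when some nonnegative dependency of minimal support among the rows of $A$ has negative inner product with $\mathbf c$. Cramer's rule expresses such dependencies, and these inner products, by minors.

The second requirement consists of $2n$ such systems, whose rows we scale to have integer coefficients. In each system, a slope $a_j$ occurs in just one entry. The variables $w=(\mu,b,l,u)$ occur only in the last column, and linearly. Every minor therefore has degree at most $n$ in $a$ and at most $1$ in $w$. The other conditions defining $\Omega$ are determined by the signs of polynomials of degree at most $1$ in $a$ and at most $1$ in $w$. In all, there are $2^{L^{O(1)}}$ polynomials, each of norm $2^{L^{O(1)}}$.

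Choose a point of $\Omega$ with $\mu=\mu_0$. Let $S$ be the set of all points at which these polynomials have the same signs as at the chosen point, writing each equation as two inequalities. Then $S\subseteq\Omega$ and $\inf_S\mu^2=\mu_0^2$. Lemma 4, with $3n+1$ variables in $w$, gives

$$\log(1/\mu_0)\le(6n)^n\,5^{3n+1}L^{O(1)}=(750n)^nL^{O(1)}.$$

This proves both statements of the theorem. ∎
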